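# A Short Proof of Fast Rates for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the learning rates that Steinwart and Scovel obtained for support vector machines (SVMs) under Tsybakov's noise condition. Dividing the excess hinge loss of a function by, essentially, one plus its norm turns the entire reproducing kernel Hilbert space into a single bounded class with the complexity exponent of the unit ball. One deviation bound for this class, derived from the inequalities of Hoeffding and Chebyshev, gives the rates. Talagrand's inequality, local Rademacher averages, peeling and the shrinking technique are not needed. The same argument covers all noise exponents, all regularization parameters simultaneously, and SVMs with and without offset.

## 1 Introduction

In binary classification one observes a training set $T=((x_1,y_1),\dots,(x_n,y_n))$ of independent samples from an unknown distribution $P$ on $Z:=X\times Y$, where $Y:=\{-1,1\}$. The task is to construct a function $f:X\to\mathbb R$ whose sign predicts the label of a further sample. With a fixed convention $\operatorname{sign}0\in Y$, the quality of $f$ is measured by the risk

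$$\mathcal R_P(f):=P\big(\{(x,y):\operatorname{sign}f(x)\ne y\}\big).$$

Write $\eta(x):=P(y=1|x)$, and let $f_P(x):=1$ if $\eta(x)\ge 1/2$ and $f_P(x):=-1$ otherwise. Conditioning on $x$ gives

$$\mathcal R_P(f)-\mathcal R_P(f_P)=\int_{\{\operatorname{sign}f\ne f_P\}}|2\eta-1|\,dP_X, \tag{1}$$

so $\mathcal R_P:=\mathcal R_P(f_P)$ is the least possible risk, the *Bayes risk*. Mammen and Tsybakov [1, 2] showed that it can be approached faster than $n^{-1/2}$ when $\eta$ is rarely close to $1/2$, in the following sense.

**Definition 1.** *We say that $P$ has* Tsybakov noise exponent $q\in[0,\infty]$ *if, for some $C>0$ and all sufficiently small $r>0$,*

$$P_X\big(|2\eta-1|\le r\big)\le Cr^q .$$

*For $q=\infty$ the right-hand side is read as $0$.*

We are concerned with such rates for SVMs. Let $X$ be a compact metric space, and let $H$ be the reproducing kernel Hilbert space (RKHS) of a continuous kernel $k$ on $X$, with norm $\|\cdot\|$ and closed unit ball $B_H$. Let $l(y,u):=\max\{0,1-yu\}$ be the hinge loss. For $\lambda>0$, the *SVM with offset* returns $\tilde f_{T,\lambda}+\tilde b_{T,\lambda}$, where $(\tilde f_{T,\lambda},\tilde b_{T,\lambda})$ minimizes

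$$\lambda\|f\|^2+\frac1n\sum_{i=1}^n l\big(y_i,f(x_i)+b\big) \tag{2}$$

over $H\times\mathbb R$. If all labels in $T$ agree, $\tilde b_{T,\lambda}$ is taken to be that label. The *SVM without offset* returns the minimizer $f_{T,\lambda}$ of (2) with $b=0$.

Steinwart and Scovel [3, Thm. 1] proved fast rates for both algorithms. The difficulty is a circularity: the estimation error depends on the norm of the solution, and a good bound on this norm depends on the estimation error. In [3] it is resolved by applying a concentration theorem from [4] repeatedly on shrinking balls. Steinwart, Hush and Scovel [5] later replaced the iteration by a localization in both variance and supremum norm. Both proofs rest on Talagrand's inequality and local Rademacher averages. The aim of this work is to show that a rescaling of the loss avoids the circularity, and that elementary tools then suffice.

Section 2 states the result and compares the proof with earlier ones. Section 3 proves a general deviation bound and two inequalities for the hinge loss. Section 4 introduces the rescaling and proves the theorem.

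## 2 Definitions and Results

As in [3], the rates depend on the size of $H$ and on how well $H$ approximates $P$. For a subset $F$ of a normed space $E$, let $\mathcal N(F,\varepsilon,E)$ be the least cardinality of an $\varepsilon$-net, that is, of a subset of $E$ containing a point within distance $\varepsilon$ of each element of $F$. For a finite sample $T$, we write $\mathbb E_T$ and $L_2(T)$ for the expectation and the $L_2$-space of its empirical measure.

**Definition 2.** *The space $H$ has* complexity exponent $p$ *if there is a $c>0$ such that $\log\mathcal N(B_H,\varepsilon,L_2(T_X))\le c\varepsilon^{-p}$ for all $\varepsilon>0$ and all finite samples $T_X$ from $X$.*

Let $\mathcal R_{l,P}(f):=\mathbb E_P\,l(y,f(x))$, and let $\mathcal R_{l,P}$ be its infimum over all measurable $f$. The *approximation error function* is

$$a(\lambda):=\inf_{f\in H}\big(\lambda\|f\|^2+\mathcal R_{l,P}(f)-\mathcal R_{l,P}\big).$$

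**Definition 3.** *The space $H$* approximates $P$ with exponent $\beta$ *if $a(\lambda)\le C\lambda^\beta$ for some $C>0$ and all $\lambda>0$.*

Throughout, we put

$$\kappa:=\frac{4(q+1)}{2q+pq+4},$$

with $\kappa:=4/(2+p)$ for $q=\infty$. Note that $\kappa<2$. A statement holds "with probability at least $1-e^{-\tau}$" if it holds on a measurable set of at least this probability. This implies the corresponding bound on the outer probability, which is the form used in [3].

**Theorem 1.** *Let $H$ be the RKHS of a continuous kernel on a compact metric space $X$. Assume that $H$ has complexity exponent $0<p<2$ and that $P$ has Tsybakov noise exponent $0\le q\le\infty$. Then there is a $C>0$ such that for all $n\ge1$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$,*

$$\mathcal R_P(f_{T,\lambda})-\mathcal R_P\le 3a(\lambda)+\lambda+\frac C\lambda\Big(\frac\tau n\Big)^{\kappa}\qquad\text{for all }\lambda>0. \tag{3}$$

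*In particular, suppose that $H$ approximates $P$ with exponent $0<\beta\le1$, and let $\lambda_n:=n^{-\alpha}$ with $\alpha\in(0,1)$. Then there is a $C'>0$ such that for all $n\ge1$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$,*

$$\mathcal R_P(f_{T,\lambda_n})-\mathcal R_P\le
\begin{cases}C'\tau^2n^{-\alpha\beta}&\text{if }\alpha<\kappa/(1+\beta),\\[2pt] C'\tau^2n^{-\kappa+\alpha}&\text{if }\alpha\ge\kappa/(1+\beta).\end{cases} \tag{4}$$

*Both assertions also hold for the SVM with offset.*

*Remark 1.* The bound (4) contains [3, Thm. 1], which has an additional factor $n^\varepsilon$ in the second case and requires $q>0$ for the offset. The factor $n^\varepsilon$ was already removed in [5, Ex. 2.4], where an inequality of the form (3) is proved for a fixed $\lambda$ and without offset. Since (3) holds for all $\lambda$ on one event, it also applies when $\lambda$ depends on the data. Clipping the decision function leads to faster rates in some regimes [6, 7]. That approach again uses Talagrand's inequality, and we do not pursue its rates here.

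*Remark 2.* The simplest earlier proof that we know is the one in [5]. It combines Talagrand's inequality with a convexity argument, supremum and variance bounds for the regularized loss at each level of excess risk, and an estimate of local Rademacher averages. That estimate is imported from earlier work and is itself proved by symmetrization and chaining. Of these probabilistic tools we keep one symmetrization and one chaining, both written out in Section 3. The regularization parameter and the SVM solution play no role in the probabilistic part. They enter only in a final deterministic calculation.

*Remark 3.* The ingredients have precedents. Dividing by one plus the penalty is a device from the analysis of penalized regression by Mammen and van de Geer [8], see also [9, Ch. 10]. For the hinge loss with $q=\infty$, Blanchard, Bousquet and Massart [10] showed by model selection over balls that a penalty linear in the norm suffices. Deducing an oracle inequality from a two-sided comparison of empirical and true excess risks is the "isomorphic" method, which Mendelson and Neeman [11] attribute to Bartlett and apply ball by ball. Our contribution is the observation that the homogeneity of the hinge loss yields such a comparison on all of $H\times\mathbb R$ in one step (Lemma 3 and Proposition 2), together with the elementary proof that results.

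## 3 Prerequisites

We first prove a relative deviation bound for $[0,1]$-valued functions. For $u,v\in\mathbb R^n$ write $\langle u,v\rangle_n:=\frac1n\sum_i u_iv_i$ and $\|v\|_n^2:=\langle v,v\rangle_n$. Let $\xi$ be uniformly distributed on $\{-1,1\}^n$. Hoeffding's inequality [12] states that

$$\Pr\Big(|\langle\xi,v\rangle_n|>\|v\|_n\sqrt{2s/n}\Big)\le2e^{-s}\qquad\text{for all }v\in\mathbb R^n,\ s>0. \tag{5}$$

The following lemma is the usual chaining argument, stated with a quadratic compensating term as in Liang, Rakhlin and Sridharan [13].

**Lemma 1.** *Let $A>0$ and $0<p<2$, and let $D\subset\mathbb R^n$ satisfy $\log\mathcal N(D,\varepsilon,\|\cdot\|_n)\le A\varepsilon^{-p}$ for $0<\varepsilon\le1$. Assume that*

$$0<t\le\tfrac12,\qquad 0<\sigma\le1,\qquad 1\le\tau\le nt^2\sigma^{2+p}. \tag{6}$$

*Then, with probability at least $1-\frac12e^{-\tau}$,*

$$|\langle\xi,d\rangle_n|\le t\|d\|_n^2+C_1t\sigma^2\qquad\text{for all }d\in D,$$

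*where $C_1$ depends only on $A$ and $p$.*

*Proof.* For $j\ge0$ let $D_j$ be a $2^{-j}\sigma$-net of $D$ of least cardinality, and let $D_{-1}:=\{0\}$. The set $V_j:=\{u-v:u\in D_j,\ v\in D_{j-1}\}$ has at most $\exp(2A2^{jp}\sigma^{-p})$ elements. Apply (5) to each of them with

$$s_j:=2A2^{jp}\sigma^{-p}+\tau+j+2.$$

The total failure probability is at most $2\sum_{j\ge0}e^{-\tau-j-2}\le\frac12e^{-\tau}$. With $c_j:=(4A2^{jp}+2j+6)^{1/2}$, condition (6) gives $2s_j/n\le c_j^2\tau\sigma^{-p}/n\le c_j^2t^2\sigma^2$. Outside the failure event we therefore have

$$|\langle\xi,v\rangle_n|\le c_j\,t\sigma\|v\|_n\qquad\text{for all }j\ge0,\ v\in V_j .$$

Given $d\in D$, choose $d_j\in D_j$ with $\|d-d_j\|_n\le2^{-j}\sigma$, and put $d_{-1}:=0$. Then $d=\sum_{j\ge0}(d_j-d_{j-1})$. The $j$-th term lies in $V_j$ and has norm at most $3\cdot2^{-j}(\|d\|_n+\sigma)$. The sum $S:=3\sum_{j\ge0}2^{-j}c_j$ is finite because $p<2$, and hence

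$$|\langle\xi,d\rangle_n|\le St\sigma\big(\|d\|_n+\sigma\big)\le t\|d\|_n^2+(S^2/4+S)\,t\sigma^2. \qquad\square$$

The double sample argument of Vapnik and Chervonenkis turns this into a bound for empirical means. Inequalities of this type are classical, see [14, Chs. 11 and 19] and [15].

**Proposition 1.** *Let $A>0$ and $0<p<2$. Let $\mathcal G$ be a countable set of measurable functions $Z\to[0,1]$ such that $\log\mathcal N(\mathcal G,\varepsilon,L_2(T))\le A\varepsilon^{-p}$ for all finite samples $T$ and all $0<\varepsilon\le1$. If (6) holds, then with probability at least $1-e^{-\tau}$ over $T\sim P^n$,*

$$|\mathbb E_Tg-\mathbb E_Pg|\le7t\,\mathbb E_Pg+C_2t\sigma^2\qquad\text{for all }g\in\mathcal G,$$

*where $C_2$ depends only on $A$ and $p$.*

*Proof.* Let $T'=(z_1',\dots,z_n')$ be an independent copy of $T=(z_1,\dots,z_n)$, and put $d_g:=(g(z_i)-g(z_i'))_{i\le n}$. The linear map $g\mapsto d_g$ from the $L_2$-space of the joint sample $(T,T')$ to $(\mathbb R^n,\|\cdot\|_n)$ has norm at most $2$. For fixed $(T,T')$, Lemma 1 therefore applies to $\{d_g:g\in\mathcal G\}$ with $4A$ in place of $A$.

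Take $\xi$ independent of $(T,T')$, and exchange $z_i$ with $z_i'$ whenever $\xi_i=-1$. This preserves the distribution of $(T,T')$ and every $\|d_g\|_n$, and it turns $\mathbb E_Tg-\mathbb E_{T'}g$ into $\langle\xi,d_g\rangle_n$. Moreover, $\|d_g\|_n^2\le\mathbb E_Tg+\mathbb E_{T'}g$ because $0\le g\le1$. Thus, with probability at least $1-\frac12e^{-\tau}$ over $(T,T')$,

$$|\mathbb E_Tg-\mathbb E_{T'}g|\le t(\mathbb E_Tg+\mathbb E_{T'}g)+C_1t\sigma^2\qquad\text{for all }g\in\mathcal G. \tag{7}$$

Call $T$ *good* if, given $T$, (7) holds with probability at least $1/2$ over $T'$. By Markov's inequality, $T$ is good with probability at least $1-e^{-\tau}$.

Fix a good $T$ and any $g\in\mathcal G$. Write $\Delta:=|\mathbb E_Tg-\mathbb E_Pg|$ and $\Delta':=|\mathbb E_{T'}g-\mathbb E_Pg|$. The variance of $g$ is at most $\mathbb E_Pg$, so Chebyshev's inequality and (6) show that, with probability at least $3/4$ over $T'$,

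$$\Delta'\le2\sqrt{\mathbb E_Pg/n}\le t\,\mathbb E_Pg+\frac1{nt}\le t\,\mathbb E_Pg+t\sigma^2 .$$

Some $T'$ therefore satisfies both this bound and (7). For this $T'$ we have $\Delta\le\Delta'+t(2\mathbb E_Pg+\Delta+\Delta')+C_1t\sigma^2$. Since $t\le1/2$, it follows that

$$\Delta\le3\Delta'+4t\,\mathbb E_Pg+2C_1t\sigma^2\le7t\,\mathbb E_Pg+(2C_1+3)\,t\sigma^2. \qquad\square$$

We now turn to the hinge loss. The *excess loss* of a function $f:X\to\mathbb R$ is

$$L_f(x,y):=l(y,f(x))-l(y,f_P(x)).$$

The first assertion of the next lemma is Zhang's inequality [16]. The second is a first-moment form of the variance bound in [4].

**Lemma 2.** *For all bounded measurable $f:X\to\mathbb R$ and all $r>0$,*

$$0\le\mathcal R_P(f)-\mathcal R_P\le\mathbb E_PL_f=\mathcal R_{l,P}(f)-\mathcal R_{l,P}, \tag{8}$$

$$r\,\mathbb E_P|L_f|\le\mathbb E_PL_f+r\,\|L_f\|_\infty\,P_X\big(|2\eta-1|\le r\big). \tag{9}$$

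*Proof.* Fix $x$, and put $m:=|2\eta(x)-1|$, $u:=L_f(x,f_P(x))$ and $v:=L_f(x,-f_P(x))$. Then $u=l(f_P(x),f(x))\ge0$ and $u+v=l(1,f(x))+l(-1,f(x))-2\ge0$. Hence

$$\mathbb E(L_f|x)=\frac{1+m}2\,u+\frac{1-m}2\,v\ge mu\ge0 .$$

This pointwise bound holds for every measurable $f$, so $f_P$ minimizes $\mathcal R_{l,P}(\cdot)$. Since $u\ge1$ whenever $\operatorname{sign}f(x)\ne f_P(x)$, (8) follows from (1).

If $v\ge0$, then $\mathbb E(|L_f|\,|\,x)=\mathbb E(L_f|x)$. If $v<0$, then $|v|\le u$ and so $\mathbb E(|L_f|\,|\,x)\le u$. In both cases $m\,\mathbb E(|L_f|\,|\,x)\le\mathbb E(L_f|x)$. We obtain (9) by using this where $m>r$, and $|L_f|\le\|L_f\|_\infty$ elsewhere. $\square$

## 4 Proof of Theorem 1

Let $K:=\max\{1,\sup_x\sqrt{k(x,x)}\}$, so that $\|f\|_\infty\le K\|f\|$ for $f\in H$. For $f\in H$ and $b\in\mathbb R$ define the *rescaled excess loss*

$$h_{f,b}:=\frac{L_{f+b}}{\rho(f,b)},\qquad\text{where}\quad\rho(f,b):=1+K\|f\|+|b| .$$

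Although $(f,b)$ ranges over the whole space, these functions form a class that is hardly larger than $B_H$.

**Lemma 3.** *Let $\mathcal G$ consist of the positive and negative parts of all $h_{f,b}$ with $f\in H$ and $b\in\mathbb R$. Its elements take values in $[0,1]$, and there is an $A>0$ such that $\log\mathcal N(\mathcal G,\varepsilon,L_2(T))\le A\varepsilon^{-p}$ for all finite samples $T$ and all $0<\varepsilon\le1$.*

*Proof.* The hinge loss is 1-Lipschitz, so $|L_{f+b}|\le|f+b-f_P|\le\rho(f,b)$. This gives the first claim. For the second, put $(\varphi,v,w):=(f,b,1)/\rho(f,b)$, which lies in $B_H\times[-1,1]\times[0,1]$. By the positive homogeneity of $\max\{0,\cdot\}$,

$$h_{f,b}(x,y)=\max\big\{0,\;w-y(\varphi(x)+v)\big\}-w\big(1-yf_P(x)\big).$$

The right-hand side is 1-Lipschitz in $\varphi(x)$ and in $v$, and 3-Lipschitz in $w$. The same is true of its positive and negative parts. Taking $\varepsilon/5$-nets of $B_H$, $[-1,1]$ and $[0,1]$, we obtain

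$$\mathcal N(\mathcal G,\varepsilon,L_2(T))\le2\,(6/\varepsilon)^2\exp\big(c\,(5/\varepsilon)^p\big),$$

and the claim follows from $\log(1/\varepsilon)\le\varepsilon^{-p}/p$. $\square$

One application of Proposition 1 now compares the empirical and true excess risks of all functions at once.

**Proposition 2.** *Let $H$ and $P$ be as in Theorem 1. There is a $C_3>0$ such that for all $n\ge1$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$, all $f\in H$ and $b\in\mathbb R$ satisfy*

$$|\mathbb E_TL_{f+b}-\mathbb E_PL_{f+b}|\le\frac12\,\mathbb E_PL_{f+b}+C_3\Big(\frac\tau n\Big)^{\kappa/2}\rho(f,b). \tag{10}$$

*Proof.* Both sides of (10) are continuous in $(f,b)$, and $H$ is separable because $k$ is continuous and $X$ is compact and metric. We may therefore restrict $(f,b)$ to a countable dense set, which makes the class $\mathcal G$ of Lemma 3 countable.

Put $\theta:=q/(q+1)$, with $\theta:=1$ for $q=\infty$, so that $2/\kappa=2(1-\theta)+\theta(1+p/2)$. By Definition 1 there are $t_0\in(0,1/2]$ and $C_0>0$ such that

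$$P_X\big(|2\eta-1|\le14\,t_0\delta^{1-\theta}\big)\le C_0\delta^\theta\qquad\text{for all }0<\delta\le1. \tag{11}$$

Let $\delta:=(\tau/(t_0^2n))^{\kappa/2}$. After dividing (10) by $\rho(f,b)$, it suffices to show that all $h=h_{f,b}$ satisfy

$$|\mathbb E_Th-\mathbb E_Ph|\le\tfrac12\,\mathbb E_Ph+(2+7C_0+2C_2)\,\delta .$$

If $\delta>1$, this follows from $|h|\le1$ and $\mathbb E_Ph\ge0$. Otherwise set $t:=t_0\delta^{1-\theta}$ and $\sigma:=\delta^{\theta/2}$. Then $nt^2\sigma^{2+p}=nt_0^2\delta^{2/\kappa}=\tau$, so (6) holds, and $t\sigma^2\le\delta$. By Lemma 3, Proposition 1 applies to $\mathcal G$. Adding its bounds for the positive and negative parts of $h$, we find that with probability at least $1-e^{-\tau}$ all $h=h_{f,b}$ satisfy

$$|\mathbb E_Th-\mathbb E_Ph|\le7t\,\mathbb E_P|h|+2C_2\delta .$$

Finally, apply (9) to $f+b$ with $r=14t$ and divide by $2\rho(f,b)$. Together with (11) this gives

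$$7t\,\mathbb E_P|h|\le\tfrac12\,\mathbb E_Ph+7C_0t\sigma^2\le\tfrac12\,\mathbb E_Ph+7C_0\delta. \qquad\square$$

The remainder of the argument is deterministic.

*Proof (of Theorem 1).* Fix a training set for which (10) holds for all $(f,b)$, and write $\gamma:=C_3(\tau/n)^{\kappa/2}$. Let $\lambda>0$, and let $(f,b)$ be either $(f_{T,\lambda},0)$ or $(\tilde f_{T,\lambda},\tilde b_{T,\lambda})$.

We first check the standard bound $|b|\le1+K\|f\|$. It is clear without offset, and it holds by convention if all labels agree. Suppose that both labels occur and $b>1+K\|f\|$. Then $f(x_i)+b>1$ for all $i$. Decreasing $b$ slightly keeps the loss of the positive samples at zero and lowers the loss of the negative ones, which contradicts minimality. The case $b<-1-K\|f\|$ is symmetric. Hence $\rho(f,b)\le2+2K\|f\|$.

Let $f_0\in H$ be arbitrary. We use (10) for $(f,b)$, then compare $(f,b)$ with $(f_0,0)$ in (2), and then use (10) for $(f_0,0)$:

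$$\begin{aligned}
\lambda\|f\|^2+\tfrac12\mathbb E_PL_{f+b}
&\le\lambda\|f\|^2+\mathbb E_TL_{f+b}+2\gamma+2\gamma K\|f\|\\
&\le\lambda\|f_0\|^2+\mathbb E_TL_{f_0}+2\gamma+2\gamma K\|f\|\\
&\le\lambda\|f_0\|^2+\tfrac32\mathbb E_PL_{f_0}+3\gamma+2\gamma K\|f\|+\gamma K\|f_0\| .
\end{aligned}$$

Since $uv\le\frac\lambda2u^2+\frac1{2\lambda}v^2$ and $K\ge1$, the last three terms sum to at most

$$\frac\lambda2\big(1+\|f\|^2+\|f_0\|^2\big)+\frac{7K^2\gamma^2}\lambda .$$

Subtracting $\frac\lambda2\|f\|^2$ and multiplying by $2$ yields

$$\lambda\|f\|^2+\mathbb E_PL_{f+b}\le3\big(\lambda\|f_0\|^2+\mathbb E_PL_{f_0}\big)+\lambda+\frac{14K^2\gamma^2}\lambda .$$

Taking the infimum over $f_0$ and using (8) proves (3) for both SVMs, with $C:=14K^2C_3^2$.

Now let $\lambda=\lambda_n=n^{-\alpha}$. Since $\lambda_n\le\lambda_n^\beta$ and $1\le\tau^\kappa\le\tau^2$, the right-hand side of (3) is at most a constant multiple of $\tau^2(n^{-\alpha\beta}+n^{-\kappa+\alpha})$. As $\alpha\beta<\kappa-\alpha$ holds exactly when $\alpha<\kappa/(1+\beta)$, this proves (4). $\square$
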